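# How Many Moments Does Learning from Label Proportions Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP) with structured bags, the label counts of a bag follow a Poisson multinomial distribution. Ma et al. (2026) proposed to replace its likelihood by its factorial moments up to an order $s$. We determine how large $s$ must be for these moments to capture the likelihood. For bags of size $m$ and $q$ classes, the least order at which equal moments force total variation distance at most $\varepsilon$ is
$$\min\Big\{m,\ \sqrt{m\log(1/\varepsilon)},\ q\log(1/\varepsilon)\Big\},$$
up to a factor polylogarithmic in $m$, throughout the parameter range. We also show that moments up to order $s$ determine every instance posterior in the bag, up to reordering, within Hellinger distance $\mathrm{polylog}(m)/s$, for any number of classes. Above the critical order, population minimizers of the moment-matching risk are as accurate as any learner with about $1/\varepsilon$ bags, up to a factor of two. Below it, moment matching can fail even with infinite data.

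## 1 Introduction

Many learning problems supply labels only in aggregate. In learning from label proportions (LLP), the learner sees bags of instances and the class counts of each bag, and must produce a classifier for single instances (Quadrianto et al., 2009; Yu et al., 2014). Much of the theory assumes that bags are formed at random (Busa-Fekete et al., 2023). Bags defined by a region, a patient or an advertising key do not satisfy this assumption.

Ma et al. (2026) allow an arbitrary distribution of bags and assume that labels are conditionally independent given the instances. The counts then follow a Poisson multinomial distribution (PMD). Because its likelihood is expensive to evaluate exactly, their method, LLP-MM, fits only the factorial moments up to order $s$. They prove that the minimizer sets are nested in $s$, observe that accuracy levels off as $s$ grows, and leave instance-level consistency open. This raises the question studied here: *at what order do the moments become as informative as the likelihood?*

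Earlier work suggests that a logarithmic order might suffice. For two classes with all success probabilities in $[0,1/2]$, Daskalakis and Papadimitriou (2015), building on Roos (2000), showed that $s$ equal moments give total variation distance $2^{-\Omega(s)}$. Daskalakis et al. (2015) and Diakonikolas et al. (2016) proved multi-class versions. However, these results first sort the summands into groups and require the moments to match *within each group*. The counts of a bag do not reveal such groups.

Other comparisons address different questions. Han and Niles-Weed (2024) compare a shuffled sample with its i.i.d. counterpart. Kong and Valiant (2017) and Musco et al. (2024) bound Wasserstein distance from moments, with rate $1/s$ in fixed dimension. These bounds control an average displacement rather than every instance or the law of the counts.

We show that the logarithmic prediction is false for ungrouped moments, and we find the correct order. The contributions are as follows:

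- We determine the required order jointly in the bag size, the number of classes and the accuracy, up to a polylogarithmic factor in the bag size. For large bags and high accuracy, we determine it up to absolute constants.
- We prove an instance-level recovery bound that does not depend on the number of classes and has the optimal rate $1/s$ up to logarithms.
- We deduce a population guarantee for LLP-MM under every bag distribution and hypothesis class, together with a matching impossibility result.

## 2 Preliminaries

This section recalls the model and fixes notation. Throughout, $m,q\ge2$ and logarithms are natural. The letters $c,C$, when used as constants, denote positive absolute constants.

### 2.1 Structured Bags and Moment Matching

A bag $\mathbf B=(x_1,\dots,x_m)$ is drawn from an arbitrary distribution. Given the bag, its labels are independent with laws $f^*(x_j)\in\Delta^{q-1}$, and only their count vector $z$ is observed.

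A classifier $f$ assigns to the bag the *profile* $\mathbf p=(p_1,\dots,p_m)$, where $p_j=f(x_j)$. Let $P_{\mathbf p}$ be the resulting PMD. Its normalized factorial moment tensors are
$$\mathbf M^{(r)}_{\mathbf p}=\frac1{(m)_r}\sum_{j_1,\dots,j_r\text{ distinct}}p_{j_1}\otimes\cdots\otimes p_{j_r}.$$
For $1\le s\le m$, write $\mathbf p\equiv_s\mathbf p'$ if these tensors agree for all $r\le s$.

The order-$s$ LLP-MM risk is a positively weighted sum, over $r\le s$, of expected losses between these tensors and their empirical versions. We use the assumptions of Ma et al. (2026, Theorem D.1): the class $\mathcal F$ contains $f^*$, and each expected loss is uniquely minimized at the mean. That theorem states that every population minimizer has a profile $\equiv_s$ that of $f^*$ on almost every bag.

### 2.2 Generating Polynomials

Identify $v\in\mathbb R^q$ with the linear form $\sum_cv_ct_c$. Let $\|F\|$ be the sum of the absolute values of the coefficients of a polynomial $F$ in $t$. This norm is submultiplicative. The generating polynomial of $P_{\mathbf p}$ is $\prod_jp_j$, so
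$$\mathrm{TV}(P_{\mathbf p},P_{\mathbf p'})=\tfrac12\Big\|\prod_jp_j-\prod_jp'_j\Big\|.$$

Contracting $\mathbf M^{(r)}_{\mathbf p}$ with $t^{\otimes r}$ gives $e_r(p_1,\dots,p_m)/\binom mr$, where $e_r$ is the elementary symmetric polynomial. By Newton's identities, $\mathbf p\equiv_s\mathbf p'$ is therefore equivalent to
$$\sum_jF(p_j)=\sum_jF(p'_j)\quad\text{for every polynomial $F$ on $\mathbb R^q$ of degree at most }s.\tag{1}$$

For probability vectors, put $x(S)=\sum_{c\in S}x_c$ and $H(x,y)=\|\sqrt x-\sqrt y\|_2$. We use the standard facts that $\|x-y\|\le2H(x,y)$ and that $H^2$ is subadditive over product measures.

## 3 Main Results

We first define the critical order and give the example that bounds it from below. We then state the upper bounds and their consequences for LLP-MM.

### 3.1 The Order Parameter: A Likelihood Perspective

Let $s^\star(m,q,\varepsilon)$ be the least $s\in[m]$ such that $\mathbf p\equiv_s\mathbf p'$ implies $\mathrm{TV}(P_{\mathbf p},P_{\mathbf p'})\le\varepsilon$ for all profiles. It exists because the order-$m$ tensor determines $\prod_jp_j$. Define
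$$\sigma(m,q,\varepsilon)=\min\Big\{m,\ \sqrt{m\log(1/\varepsilon)},\ q\log(1/\varepsilon)\Big\}.$$

### 3.2 What Low Orders Miss: A Circular Illustration

Place the classes on a circle, and let the posteriors be equally spaced translates of one bump. Rotating them by half a spacing preserves the low-order moments. However, it shifts the sum of all labels by half a turn. This is a finite analogue of the cloaked perturbed lattices of Klatt et al. (2020).

**Proposition 3.1.** For $1\le s<m$, there are profiles $\mathbf p\equiv_s\mathbf p'$ with
$$\mathrm{TV}(P_{\mathbf p},P_{\mathbf p'})\ge\exp\big(-7\max\{s/q,\ s^2/m\}\big).$$

*Proof.* First let $q\ge3$. Set
$$d=\min\{q-2,\lfloor(m-1)/s\rfloor\},\qquad Q=d+2,\qquad N=ds+1\le m.$$
Consider the Fejér–Korovkin kernel
$$\kappa(\phi)=\frac2Q\Big|\sum_{k=1}^{Q-1}\sin(\pi k/Q)e^{ik\phi}\Big|^2.$$
It is nonnegative, has degree $d$, and has Fourier coefficients $\hat\kappa_0=1$ and $\hat\kappa_1=\cos(\pi/Q)$. On the classes $c=0,\dots,Q-1$, put $p(\phi)_c=\kappa(\phi-2\pi c/Q)/Q$. Since $d=Q-2$, this is a probability vector and
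$$\sum_cp(\phi)_c\,e^{2\pi ic/Q}=\cos(\pi/Q)e^{i\phi}.\tag{2}$$

For $j\le N$, take $p_j=p(2\pi j/N)$ and $p'_j=p((2j+1)\pi/N)$. Complete both profiles with the same $m-N$ deterministic posteriors. If $\deg F\le s$, then $F(p(\phi))$ is a trigonometric polynomial of degree less than $N$. Its sums over the two grids agree, which proves (1).

By (2), the expectations of $\exp(2\pi i\sum_ccz_c/Q)$ under the two laws are negatives of each other and have modulus $\cos^N(\pi/Q)$. Hence
$$\mathrm{TV}\ge\cos^N(\pi/Q)\ge e^{-7N/Q^2}\ge e^{-7s/Q}.$$
The claim follows from $Q\ge\min\{q,m/s\}$.

For $q=2$, use $p(\phi)=(\cos^2(\phi/2),\sin^2(\phi/2))$ and $N=s+1$. The Chebyshev identity
$$\prod_{j=1}^N\big(u-\cos(\phi+2\pi j/N)\big)=2^{1-N}\big(T_N(u)-\cos N\phi\big),$$
evaluated at $u=0$, shows that the two expectations of $(-1)^{z_2}$ differ by $2^{2-N}$. Thus $\mathrm{TV}\ge2^{-s}$. ∎

The effect is visible at practical sizes. For $m=128$, $q=100$ and $s=3$, a setting used by Ma et al., the construction gives total variation distance above $0.72$.

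### 3.3 Theoretical Analysis

Our main theorem shows that the circular example is essentially the worst one.

**Theorem 3.2 (Critical order).** For all $m,q\ge2$ and $0<\varepsilon\le1/2$,
$$\tfrac17\,\sigma(m,q,\varepsilon)\ \le\ s^\star(m,q,\varepsilon)\ \le\ C\,\sigma(m,q,\varepsilon)\log^{19}m.\tag{3}$$
In addition, uniformly in the bag size,
$$s^\star(m,q,\varepsilon)\le C\big(q\log(1/\varepsilon)+q^2\log q\big).\tag{4}$$

The lower bound is immediate from Proposition 3.1. The upper bounds are proved in Appendices D and E. When $\varepsilon\le q^{-q}$ and $m\ge q^2\log(1/\varepsilon)$, the theorem gives $s^\star=\Theta(q\log(1/\varepsilon))$ with absolute constants.

The theorem also has a computational consequence. The dynamic program of Ma et al. stores $\binom{q+s}{s}$ states. For $m\ge q^2$, it therefore needs $2^{\Omega(q)}$ states to capture the likelihood in the worst case, even to constant accuracy.

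The next result concerns individual instances and applies at every order.

**Theorem 3.3 (Instance-level recovery).** If $\mathbf p\equiv_s\mathbf p'$, there is a permutation $\pi$ such that
$$\max_jH(p_j,p'_{\pi(j)})\le\frac{C\log^{14}m}{s}.$$
For every $s<m$, there are such profiles for which this maximum is at least $1/(s+1)$ for every $\pi$.

The permutation is unavoidable, because reordering a profile does not change the law of the counts. Whether other bags and the hypothesis class remove this ambiguity depends on the problem. The following corollary shows that LLP-MM of the critical order removes it whenever a competing learner can.

**Corollary 3.4 (Comparison with arbitrary learners).** Let $n\ge2$.

1. Fix a bag distribution, a class $\mathcal F$ and a pseudometric $\mathsf d$ on classifiers. Suppose that, for every truth in $\mathcal F$, some fixed learner using $n$ bags returns a classifier within distance $r$ of the truth with probability at least $2/3$. If $s\ge s^\star(m,q,1/(4n))$, then every population minimizer $f$ of the order-$s$ risk satisfies $\mathsf d(f,f^*)\le2r$.
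2. Let $q\ge3$ and $s\le\sigma(m,q,1/n)/21$. There are a bag distribution and a class $\{f,f'\}$ for which $n$ bags identify the truth with error probability at most $\exp(-n^{1/3}/2)$, yet $f$ and $f'$ have the same order-$s$ empirical risk on every dataset. Their predictions differ by at least $1/3$ in total variation on all but at most one instance of each bag.

*Proof.* For the first part, the datasets generated by $f$ and $f^*$ are within total variation distance $1/4$. Under $f^*$, the learner's output is thus within $r$ of $f$ with probability at least $5/12$. Since $5/12+2/3>1$, some output is within $r$ of both classifiers.

For the second part, let each bag be a random ordering of the instance space $[m]$, and use the profiles of Proposition 3.1. For $j\le N$, set $f(j)=p_j$ and $f'(j)=p'_{j+\lfloor N/2\rfloor}$, with indices modulo $N$. By (2), these differ by at least $\cos(\pi/Q)/\sqrt2>1/3$. Let the deterministic posteriors alternate between two classes, and let $f'$ swap them in pairs.

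The moment tensors of $f$ and $f'$ agree up to order $s$, so their empirical risks agree. Their count laws differ by at least $n^{-1/3}$ on some event. Hoeffding's inequality for the frequency of that event gives the test. ∎

The proof of (3) recovers the groups that earlier results had to assume. We partition the posteriors into cells that no low-degree polynomial can split, and show that the moments nearly match within each cell. Because a cell cannot be split, its posteriors are connected through the label noise of many other instances. This noise makes the unmatched moments exponentially unimportant.

## 4 Conclusion

We determined, up to logarithmic factors, the order at which moment matching captures the likelihood of label proportions, and its instance-level resolution at every order. The upper bounds concern exact population moments and do not give a sample complexity for LLP-MM. The logarithmic exponents are large and have not been optimized. The lower bounds are worst-case statements, so they are consistent with the success of small orders on benchmarks. It remains open whether (3) holds without its logarithmic factor.

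## A Polynomial Approximation on Finite Sets

In the appendices, $x$ and $y$ denote probability vectors rather than instances. Let $X=\{p_j,p'_j:j\in[m]\}$ and $L=\lceil\log(8m)\rceil$. Error parameters satisfy $0<\eta\le0.1$. We begin with two univariate constructions based on classical techniques.

**Lemma A.1.** For $0\le a<b\le1$, some polynomial of degree $O(\log(1/\eta)/(\sqrt b-\sqrt a))$ maps $[0,1]$ into itself, $[0,a]$ into $[0,\eta]$, and $[b,1]$ into $[1-\eta,1]$.

*Proof.* Substitute $u=\sin^2(\theta/2)$. The angles corresponding to $a$ and $b$ differ by at least $2(\sqrt b-\sqrt a)$. Convolve the even periodic ramp between these angles with the nonnegative Jackson kernel. Jackson's theorem gives the claim for $\eta=0.1$.

To reduce the error, compose with $u\mapsto\Pr[\mathrm{Bin}(2k+1,u)>k]$ for $k=O(\log(1/\eta))$. We call this step *amplification*. ∎

**Lemma A.2.** Let $U\subset[0,1]$. Suppose an interval $I\subset[0,1]$ of length at least $\beta$ contains at most $k$ points of $U$. Then, for some $\theta$ in the interior of $I$, a polynomial of degree $O_\beta(k\log(k+2)+\log(1/\eta))$ approximates $\mathbb I\{u>\theta\}$ within $\eta$ on $U$.

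*Proof.* Choose $\theta$ in the middle third of $I$, at distance at least $\beta/(6(k+1))$ from $U$. Put
$$R(v)=(1-v)^M\prod_{u\in U\cap I}\Big(1-\frac v{(u-\theta)^2}\Big).$$
For $u\in U$, let $w=u-\theta$. If $u\in I$, then $R(w^2)=0$. Otherwise
$$|R(w^2)|\le e^{-M\beta^2/9}\big(6(k+1)/\beta\big)^{2k}\le\eta$$
for an integer $M$ of the stated order. Define
$$T(w)=\frac2\pi\int_0^\infty\frac{w}{w^2+v^2}\Big(1-\frac{R(w^2)}{R(-v^2)}\Big)\,dv.$$
The integrand is a polynomial in $w$ of degree less than $2\deg R$, with integrable coefficients. Since $R(-v^2)\ge1$, we have $|T(w)-\operatorname{sign}w|\le|R(w^2)|$. Take $(1+T)/2$. ∎

The next lemma is a bounded, real-input version of the probabilistic polynomials for OR of Beigel et al. (1991). Its proof uses the exponential shifts of Miller et al. (2013).

**Lemma A.3.** Let $b_1,\dots,b_n:X\to[0,1]$, with $n\le2m$.

1. Some polynomial of degree $O(L^6)$ in the $b_i$ takes values in $[0,1]$ on $X$, is at most $0.1$ where $\max_i b_i\le0.1$, and is at least $0.9$ where $\max_i b_i\ge0.9$.
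2. Suppose the $b_i$ are Boolean and $|F_i-b_i|\le\eta$ on $X$. Then some polynomial of degree $O(L^2)$ in the $F_i$ is within $e^{O(L^3)}\eta$ of $\max_i b_i$ on $X$.

*Proof.* Let $\xi_i$ be independent standard exponential variables. Put $u_i=5Lb_i+\xi_i$ and $M=\max_i u_i$.

Fix a point of $X$, and suppose $n>7L$. Condition on which indices have the $7L$ largest scores and on all the other scores. Let $v$ be the largest of those other scores. By memorylessness, each top score is independently below $v+2$ with probability at most $1-e^{-2}$. Hence more than $7L$ scores exceed $M-2$ with probability at most $(1-e^{-2})^{7L}\le e^{-L}$. This bound is trivial for $n\le7L$.

By a union bound, we may fix all $\xi_i\le L$ so that at most $7L$ scores exceed $M-2$ at every point of $X$.

For each integer $h\in[3L,6L]$, Lemma A.1 gives a polynomial $\phi_h:[0,6L]\to[0,1]$ of degree $O(L\log(1/\eta_0))$. It is within $\eta_0$ of $0$ on $[0,h-1]$ and of $1$ on $[h,6L]$. Round it to these exact values on the two intervals, obtaining $\tilde\phi_h$. Define
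$$\Gamma=1-\prod_{h=3L}^{6L}\ \sum_{r=0}^{7L}(-1)^re_r(a_{h1},\dots,a_{hn}),\qquad a_{hi}=\tilde\phi_h(u_i).$$
The $h$-th factor equals $\prod_i(1-a_{hi})$ whenever at most $7L$ of its arguments are nonzero.

- If $M\ge3L$, this applies to $h=\lfloor M\rfloor$. That factor vanishes, so $\Gamma=1$.
- If $M<3L$, it applies to every $h$, so $\Gamma\in[0,1]$. Moreover, $\Gamma=0$ if $M\le3L-1$.

Thus $\Gamma=0$ where $\max b_i\le0.1$, and $\Gamma=1$ where $\max b_i\ge0.9$.

As a polynomial in the $a_{hi}$, $\Gamma$ has degree $O(L^2)$ and absolute coefficient sum $e^{O(L^3)}$. It is therefore $e^{O(L^3)}$-Lipschitz in the supremum norm for arguments in $[-2,2]$.

For part 1, take $\eta_0=e^{-CL^3}$ and replace $\tilde\phi_h$ by $\phi_h$. This changes $\Gamma$ by at most $0.01$. Add $0.01$ and divide by $1.02$. For part 2, each $a_{hi}$ is an affine function of the Boolean value $b_i$, with slope at most one in absolute value. Substitute $F_i$ for $b_i$. ∎

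**Lemma A.4 (Separation).** Let $0<\delta\le1$. Suppose $A,B\subset X$ satisfy $H(x,y)\ge\delta$ for all $x\in A$ and $y\in B$. Some polynomial of degree $O(\delta^{-1}L^{12}\log(2/\delta))$ takes values in $[0,1]$ on $X$, is at least $0.9$ on $A$, and is at most $0.1$ on $B$.

*Proof.* We first separate one pair $x,y$. This is a simple form of the reverse data-processing argument of Bhatt et al. (2021) and Pensia et al. (2024).

By symmetry, assume that the classes with $x_c>y_c$ contribute at least $\delta^2/2$ to $H^2(x,y)$. Such a class contributes $x_cu_c^2$, where $u_c=1-\sqrt{y_c/x_c}$. Those with $u_c\le\delta/2$ contribute at most $\delta^2/4$ in total.

Split the others into $J=\lceil\log_2(2/\delta)\rceil$ ranges of the form $u<u_c\le2u$. One resulting set $S$ satisfies $4u^2x(S)\ge\delta^2/(4J)$. Since $y(S)\le(1-u)^2x(S)$,
$$\sqrt{x(S)}-\sqrt{y(S)}\ge\frac{\delta}{4\sqrt J}.$$
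Lemma A.1 now gives a polynomial $F_{xy}$ of degree $O(\sqrt J/\delta)$, with values in $[0,1]$ on the simplex, such that $F_{xy}(x)\ge0.9$ and $F_{xy}(y)\le0.1$.

For each $x\in A$, apply Lemma A.3(1) to $(1-F_{xy})_{y\in B}$ and subtract the result from one. The outcome is at least $0.9$ at $x$ and at most $0.1$ on $B$. Apply Lemma A.3(1) again, now over $x\in A$. ∎

## B Proof of Theorem 3.3

**Lemma B.1.** Let $I,I'\subset[m]$ and $0<\delta\le1$. Suppose that
$$\Big|\sum_{j\in I}F(p_j)-\sum_{j\in I'}F(p'_j)\Big|\le\frac14$$
for every polynomial $F$ of degree at most $C\delta^{-1}L^{13}\log(2/\delta)$ with values in $[0,1]$ on $X$. Then there is a bijection $\pi:I\to I'$ with $H(p_j,p'_{\pi(j)})\le\delta$ for all $j\in I$.

*Proof.* Taking $F=1$ gives $|I|=|I'|$. For $J\subset I$, let $N(J)$ consist of the $k\in I'$ with $H(p_j,p'_k)\le\delta$ for some $j\in J$. Separate $\{p_j:j\in J\}$ from $\{p'_k:k\in I'\setminus N(J)\}$ by Lemma A.4, and amplify to error $\eta=1/(10m)$. Then
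$$|J|(1-\eta)\le|N(J)|+m\eta+\tfrac14.$$
Hence $|J|\le|N(J)|$, and Hall's theorem applies. ∎

For the upper bound in Theorem 3.3, take $I=I'=[m]$ and $\delta=CL^{14}/s\ge1/m$, and use (1). If $\delta>1$, the claim follows from $H\le\sqrt2$.

For the lower bound, use the two-class construction of Proposition 3.1, padded with copies of $(0,1)$. Its first profile contains $(1,0)$. Every point of the second profile is at Hellinger distance at least $\sin(\pi/(2N))\ge1/(s+1)$ from that point. ∎

## C Smoothing by Label Noise

The following estimates measure how well other labels hide a change in one label.

**Lemma C.1.** Let all vectors below be probability vectors.

1. If consecutive terms of $x,w_1,\dots,w_l,y$ are within Hellinger distance $\rho$, then $\|(x-y)w_1\cdots w_l\|\le2\rho\sqrt{l+1}$.
2. For distinct classes $a,b$, we have $\|(t_a-t_b)\prod_jw_j\|^2\le2/\sum_jw_{ja}w_{jb}$.

*Proof.* For part 1, compare $x\otimes w_1\otimes\cdots\otimes w_l$ with $w_1\otimes\cdots\otimes w_l\otimes y$ using subadditivity of $H^2$, and pass to counts.

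For part 2, draw all $a_j,b_j\sim w_j$ independently. Then
$$\prod_jw_j=\mathbb E\prod_j\frac{t_{a_j}+t_{b_j}}2.\tag{5}$$
Let $Y$ count the pairs equal to $\{a,b\}$. Given the pairs, the norm in question is at most twice the largest probability of $\mathrm{Bin}(Y,1/2)$, hence at most $2/\sqrt{Y+1}$. Finally,
$$\mathbb E\frac1{Y+1}=\int_0^1\mathbb Eu^Y\,du\le\int_0^1e^{-(1-u)\mathbb EY}du\le\frac1{\mathbb EY},$$
and $\mathbb EY=2\sum_jw_{ja}w_{jb}$. ∎

The next proof moves one label along a random path, in the spirit of Peres and Sly (2014).

**Lemma C.2.** Fix $0<\gamma<1$ and let $\beta=\gamma/15$. There is a constant $C_\gamma$ with the following property. Suppose that, whenever $x(S)-y(S)\ge\beta$, at least $C_\gamma q\log q$ indices $j$ satisfy $\beta/4\le w_j(S)\le1-\beta/4$. Then $\|(x-y)\prod_jw_j\|\le\gamma$.

*Proof.* Let $\kappa=\lceil C'_\gamma q\log q\rceil$, with $C'_\gamma$ sufficiently large.

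*A random graph.* View the pairs in (5) as the edges of a multigraph on the classes. For each set $S$ in the hypothesis, each specified edge crosses $S$ with probability at least $\beta/4$. Choose $C_\gamma$ so that the expected number of crossing edges is at least $2\kappa$. By Chernoff's bound, all these cuts have at least $\kappa$ edges, except with probability $2^qe^{-\kappa/4}\le\beta$.

Fix such a graph, and let $W$ be its product in (5). It suffices to prove $\|(x-y)W\|\le13\beta$.

*A flow.* Give each edge capacity one. Join a source to class $c$ with capacity $\lceil\kappa x_c\rceil$, and join $c$ to a sink with capacity $\lceil\kappa y_c\rceil$. A cut with class set $S$ on the source side has capacity at least $\kappa(1-x(S)+y(S))$ plus the number of crossing edges. This is always at least $(1-\beta)\kappa$.

There is therefore an integral acyclic flow of value $v=\lceil(1-\beta)\kappa\rceil$. Write its source and sink flows as $v\tilde x_c$ and $v\tilde y_c$. Since $q\le\beta\kappa$,
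$$\|\tilde x-x\|,\ \|\tilde y-y\|\le2\Big(\frac{\kappa+q}{v}-1\Big)\le6\beta.$$
It remains to show $\|(\tilde x-\tilde y)W\|\le\beta$. We may discard the edges that carry no flow. Number the classes in topological order. Let $n_{cu}$ count the edges from $c$ to $u$, and put $n_c=\sum_un_{cu}$.

*Moving a token.* Under $W$, each edge holds one label at a uniformly random endpoint. Give the edge bit $1$ if that label is at its tail. Add one more label, the token, at $T_0\sim\tilde x$.

Process $c=1,\dots,q$ in order. If the token is at $c$, it stays there with probability $v\tilde y_c/(v\tilde y_c+n_c)$. Otherwise it chooses a uniform outgoing edge with bit $0$, changes that bit to $1$, and moves to the head. This operation preserves the counts. If all outgoing bits are $1$, declare a failure and move the token along a uniform outgoing edge without changing any bits.

Let $T_c$ be the token's position after step $c$. Let $\omega_c$ be the final bits on the edges leaving $c$. By symmetry and flow conservation, each edge is traversed with probability $1/v$. Thus $T_q\sim\tilde y$, and for $u>c$,
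$$\Pr[T_c=u]=\frac{N_{cu}}v,\qquad N_{cu}=v\tilde x_u+\sum_{c'\le c}n_{c'u}\le v.$$
The failure probability is at most $\sum_c(n_c/v)2^{-n_c}\le q/v$.

*The final bits are nearly independent of the token.* Condition on a move from $c$ to $u$. Let $Y$ count the zeros of $\omega_c$, and let $Y_u$ count its ones on edges to $u$. The conditional density of $\omega_c$ relative to uniform bits is
$$AB+\mathbb I\{Y=0\},\qquad A=\frac{2Y_u}{n_{cu}},\qquad B=\frac{n_c}{2(Y+1)}.$$
Under uniform bits, $A\le2$ and $\mathbb E(A-1)^2=1/n_{cu}$. Shifting the binomial index by two gives
$$\mathbb E(B-1)^2\le\mathbb E\frac{2(n_c/2-Y-1)^2}{(Y+1)(Y+2)}
\le\frac{8\operatorname{Var}(\mathrm{Bin}(n_c+2,1/2))}{(n_c+1)(n_c+2)}=\frac2{n_c+1}.$$
Writing $AB-1=A(B-1)+(A-1)$, we conclude that the conditional law has $\chi^2$-divergence at most $30/n_{cu}$ from uniform.

Given only $T_c=u>c$, this law occurs with weight $n_{cu}/N_{cu}$, and otherwise the bits are uniform. Given $T_c=u\le c$, they are uniform. Moreover, $\omega_c$ is independent of $(T_q,\omega_{c+1},\dots,\omega_q)$ given $T_c$. The entropy chain rule, taken in reverse order, therefore yields
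$$\mathrm{Ent}(\omega\mid T_q)\ge\sum_c\mathrm{Ent}(\omega_c\mid T_c).$$
Using $\mathrm{KL}\le\chi^2$, and summing only over $n_{cu}>0$, we obtain
$$\mathrm{KL}\big(\mathrm{Law}(T_q,\omega)\,\|\,\tilde y\otimes\mathrm{Unif}\big)
\le\frac{30}v\sum_u\sum_{c<u}\frac{n_{cu}}{N_{cu}}\le\frac{30q(1+\log v)}v.$$
Pinsker's inequality now gives
$$\|(\tilde x-\tilde y)W\|\le\frac{2q}v+\sqrt{\frac{60q(1+\log v)}v}\le\beta.\qquad∎$$

## D Proof of the Upper Bound in (3)

Set
$$\gamma=\tfrac1{200},\qquad K=L^3+\lceil\log(1/\varepsilon)\rceil,\qquad\mu=\min\{\sqrt{mK},\,qK\}.$$
Then $K=O(L^3\log(1/\varepsilon))$. If $K>m$, we have $m=O(L^3\sigma)$, and the bound $s^\star\le m$ suffices. Assume $K\le m$, so that $K\le\mu\le m$ and $\mu=O(L^3\sigma)$.

It is enough to show that $\mathbf p\equiv_s\mathbf p'$ with $s\ge CL^{16}\mu$ implies
$$\Big\|\prod_jp_j-\prod_jp'_j\Big\|\le3m\,3^{-K}\le\varepsilon.\tag{6}$$
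We choose the absolute constants below in this order: $C_0$ large, $c$ small, then $C_1$, $C_2$ and $C$ large.

### D.1 Partition into Cells

Call a subset of $X$ *separable* if a polynomial of degree at most $C_2L^{14}\mu$ approximates its indicator within $e^{-C_1K}$ on $X$. Complements of separable sets are separable. Two points lie in the same *cell* if no separable set contains exactly one of them.

The complement of a cell $\mathcal C$ is a union of at most $2m$ separable sets. By Lemma A.3(2) and $K\ge L^3$, a polynomial of degree at most $s/2$ approximates $\mathbb I_{\mathcal C}$ within $(\gamma/2)^K/(2m)$ on $X$. Multiply it by any polynomial $F$ of degree at most $s/2$, possibly vector-valued, and apply (1). This gives
$$\Big\|\sum_{j:p_j\in\mathcal C}F(p_j)-\sum_{j:p'_j\in\mathcal C}F(p'_j)\Big\|\le(\gamma/2)^K\max_X\|F\|.\tag{7}$$

Apply Lemma B.1 within each cell, with $\delta=c/\mu$. After reordering $\mathbf p'$, the points $p_j$ and $p'_j$ lie in the same cell and satisfy $H(p_j,p'_j)\le\delta$.

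We replace $p_j$ by $p'_j$ one cell at a time. Fix a cell $\mathcal C$, its index set $A$, and a point $o\in\mathcal C$. For $j\in A$ and $0\le\tau\le1$, put
$$\Delta_j=p'_j-p_j,\qquad w_j^\tau=p_j+\tau\Delta_j.$$
For $j\notin A$, let $w_j^\tau$ be a fixed choice of $p_j$ or $p'_j$. Every $w_j^\tau$ is within Hellinger distance $\delta$ of both $p_j$ and $p'_j$. Summing over cells, (6) will follow from
$$\Big\|\prod_jw_j^0-\prod_jw_j^1\Big\|\le3|A|\,3^{-K}.\tag{8}$$

### D.2 A Seminorm in Which the Cell Is Small

**Lemma D.1.** There is a seminorm $|\cdot|_*\le\|\cdot\|$ on linear forms with the following properties:

- (a) $|x-o|_*\le\gamma$ for all $x\in\mathcal C$.
- (b) $\sum_{j\in A}|\Delta_j|_*^2\le\gamma^2$.
- (c) For all linear forms $v_1,\dots,v_K$, all $\tau$, and all $Z\subset[m]$ with $|Z|\le K+1$,
$$\Big\|v_1\cdots v_K\prod_{j\notin Z}w_j^\tau\Big\|\le2^K\prod_i|v_i|_*.$$

*Proof.* **Case 1: $\mu=\sqrt{mK}$.** Take the norm whose unit ball is the symmetric convex hull of the variables $t_1,\dots,t_q$ and the forms $(x-o)/\gamma$ for $x\in\mathcal C$. Property (a) is immediate. Property (b) follows from $\sum_j\|\Delta_j\|^2\le4m\delta^2\le4c^2$.

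By multilinearity, (c) reduces to
$$\Big\|\prod_{i=1}^k(x_i-o)\prod_{j\notin Z}w_j^\tau\Big\|\le2^K\gamma^k\qquad(1\le k\le K,\ x_i\in\mathcal C).\tag{9}$$

Let $\rho=c\sqrt{K/m}\ge\delta$. Form a directed graph with a source at $o$, an index vertex at $w_j^\tau$ for each $j\notin Z$, and $k$ distinct terminal vertices located at $x_1,\dots,x_k$. Put an arc from each non-terminal vertex to every vertex within Hellinger distance $3\rho$. We claim that there are paths from the source to all $k$ terminals, disjoint except at the source.

Otherwise, Menger's theorem gives fewer than $k$ non-source vertices meeting all source–terminal paths. Some terminal $x_i$ is not among them. Thus a set $Z'$ of fewer than $k$ index vertices separates $o$ from $x_i$. Consider
$$X'=\{o,x_i\}\cup\{p_j,p'_j:j\notin Z\cup Z'\}.$$
No chain in $X'$ with steps at most $\rho$ joins $o$ to $x_i$. Indeed, replacing its interior points by the corresponding $w_j^\tau$ would give a walk avoiding $Z'$. Hence $X'$ splits into two parts at distance greater than $\rho$, one containing $o$ and the other containing $x_i$.

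Lemma A.4 separates these parts by a polynomial $F$ of degree $O(L^{13}/\rho)$. Since $|X\setminus X'|\le4K$, at most $4K$ values of $F$ on $X$ lie in $[0.2,0.8]$. Compose $F$ with the polynomial of Lemma A.2, using error $e^{-C_1K}$ and degree $O(KL)$. The total degree is $O(L^{14}\mu)$. We obtain a separable set that splits $o$ from $x_i$, a contradiction.

Let the disjoint paths have $l_1,\dots,l_k$ interior vertices. Then $\sum_i(l_i+1)\le2m$. By Lemma C.1(1) and the arithmetic–geometric mean inequality, the left side of (9) is at most
$$\big(6\rho\sqrt{2m/k}\big)^k=(6\sqrt2\,c)^k(K/k)^{k/2}\le\gamma^k2^K.$$

**Case 2: $\mu=qK<\sqrt{mK}$.** In this case $q\le m$. Put $\beta=\gamma/15$, and consider a set $S$ with $x(S)-o(S)\ge\beta$ for some $x\in\mathcal C$.

The middle third of $[o(S),x(S)]$ contains more than $C_0qKL$ of the values $y(S)$, $y\in X$. Otherwise Lemma A.2 would give a separable set splitting $o$ from $x$, using degree $O(qKL^2)$. Since $\delta\le\beta/12$, at least $C_0qKL/2$ indices therefore satisfy
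$$\beta/4\le w_j^\tau(S)\le1-\beta/4\quad\text{for every }\tau.\tag{10}$$

For distinct classes $a,b$, define
$$\lambda_{ab}=\sum_{j\in A}p_{ja}p_{jb}+\sum_{j\in A}p'_{ja}p'_{jb}.$$
By (7), its two sums differ by at most one. Assign all indices independently and uniformly to $2K+1$ groups. Chernoff's bound, with a union bound over groups, sets $S$ and pairs of classes, gives an assignment with both of these properties:

- For every set $S$ above, every group contains at least $C_0qL/12$ indices satisfying (10).
- Whenever $\lambda_{ab}\ge C_0KL$, every group contributes at least $\lambda_{ab}/(18K)$ to each of the two sums in $\lambda_{ab}$.

Let $W_i^\tau$ be the product of the $w_j^\tau$ in group $i$, and define $|v|_*=\max_{i,\tau}\|vW_i^\tau\|$. Lemma C.2 gives (a). At least $K$ groups avoid $Z$, and assigning one to each $v_i$ gives (c).

For (b), first suppose $\lambda_{ab}\ge C_0KL$. Since $(1-\tau)^2+\tau^2\ge1/2$, every group has $\sum_jw^\tau_{ja}w^\tau_{jb}\ge\lambda_{ab}/(36K)$, so Lemma C.1(2) applies. For smaller $\lambda_{ab}$, use $|t_a-t_b|_*\le2$. In both cases,
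$$\lambda_{ab}|t_a-t_b|_*^2=O(KL).$$

For each class $a$, we have $\Delta_j=\sum_b\Delta_{jb}(t_b-t_a)$. Average this identity with weights proportional to $\min\{p_{ja},p'_{ja}\}$; these minima sum to at least $1/2$. Also,
$$|\Delta_{jb}|\le\Big|\sqrt{p_{jb}}-\sqrt{p'_{jb}}\Big|\sqrt{2(p_{jb}+p'_{jb})}.$$
Cauchy–Schwarz therefore gives
$$|\Delta_j|_*^2\le8\delta^2\sum_{a\ne b}(p_{ja}p_{jb}+p'_{ja}p'_{jb})\,|t_a-t_b|_*^2.$$
The sum over $j\in A$ is $O(\delta^2q^2KL)=O(c^2)$, which proves (b). ∎

Extend the seminorm to forms of degree $r$ by
$$|F|_*=\inf\Big\{\sum_i\prod_{l=1}^r|v_{il}|_*:\ F=\sum_iv_{i1}\cdots v_{ir}\Big\}.$$
The extension is submultiplicative and is at most $\|F\|$. For $\deg F=K$ and $|Z|\le K+1$, property (c) gives
$$\Big\|F\prod_{j\notin Z}w_j^\tau\Big\|\le2^K|F|_*.\tag{11}$$

### D.3 Interpolation with a Moment Correction

The moments change along the path $w^\tau$. We reserve a few factors and modify them to cancel this change.

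Choose $A_0\subset A$ of size $k=\min\{K,|A|\}$, and let $A_1=A\setminus A_0$. For $j\in A$, put $d_j^\tau=w_j^\tau-o$, so that $|d_j^\tau|_*\le\gamma$. By (7),
$$E_r:=\sum_{j\in A}\big((d_j^0)^r-(d_j^1)^r\big)\quad\text{satisfies}\quad\|E_r\|\le\gamma^K\qquad(1\le r\le K).\tag{12}$$

For a formal series $\Phi=\sum_r\Phi_r\zeta^r$, with $\Phi_r$ a form of degree $r$, write $[\Phi]_k=\sum_{r\le k}\Phi_r\,o^{k-r}$. Define
$$\Phi^\tau=\frac{\prod_{j\in A}(1+\zeta d_j^0)}{\prod_{j\in A_1}(1+\zeta d_j^\tau)},\qquad
G^\tau=[\Phi^\tau]_k\prod_{j\notin A_0}w_j^\tau.$$

*The endpoints.* We have $G^0=\prod_jw_j^0$ exactly. At the other endpoint,
$$\Phi^1=R\prod_{j\in A_0}(1+\zeta d_j^1),\qquad R=\exp\Big(\sum_{r\ge1}\frac{(-1)^{r-1}E_r}{r}\zeta^r\Big).$$
By (12), $\sum_{r=1}^K\|R_r\|\le e^{K\gamma^K}-1\le2K\gamma^K$. Since $\|d_j^1\|\le2$,
$$\Big\|G^1-\prod_jw_j^1\Big\|\le2K(3\gamma)^K\le3^{-K}.\tag{13}$$
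If $A_1$ is empty, then $G^\tau$ is constant and (8) follows. Assume from now on that $A_1$ is nonempty, so $k=K$.

*The derivative.* For $j\in A_1$, put $\Psi_j=\Phi^\tau/(1+\zeta d_j^\tau)$, and let $\Psi_{j,K}$ be its coefficient of $\zeta^K$. Comparing coefficients gives
$$\partial_\tau[\Phi^\tau]_K=-\sum_{j\in A_1}\Delta_j[\Psi_j]_{K-1},\qquad
[\Phi^\tau]_K-w_j^\tau[\Psi_j]_{K-1}=\Psi_{j,K}.$$
Thus only the top coefficient survives differentiation:
$$\partial_\tau G^\tau=\sum_{j\in A_1}\Delta_j\,\Psi_{j,K}\prod_{i\notin A_0\cup\{j\}}w_i^\tau.\tag{14}$$

*The top coefficient.* Let $S_r(\tau)=\sum_{i\in A_1}(d_i^\tau)^r$, for $1\le r\le K$. By (12),
$$|S_r(1)-S_r(0)|_*\le(2K+1)\gamma^r.$$
By property (b), $|S_r''(\tau)|_*\le r(r-1)\gamma^r$. The error bound for linear interpolation therefore gives
$$|S_r(\tau)-S_r(0)|_*\le(2K+1+r^2/8)\gamma^r.$$

Now $\log\Psi_j=\sum_{r\ge1}(-1)^{r-1}U_r\zeta^r/r$, where
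$$U_r=\sum_{i\in A_0}(d_i^0)^r-(d_j^\tau)^r-\big(S_r(\tau)-S_r(0)\big).$$
For $r\le K$, it follows that $|U_r|_*\le(3K+2+r^2/8)\gamma^r\le3K(2\gamma)^r$. By submultiplicativity, $|\Psi_{j,K}|_*$ is at most the coefficient of $\zeta^K$ in $(1-2\gamma\zeta)^{-3K}$. Hence
$$|\Psi_{j,K}|_*\le\binom{4K-1}{K}(2\gamma)^K\le(32\gamma)^K.$$

Apply (11) to each term of (14), with $Z=A_0\cup\{j\}$, and use $\|\Delta_j\|\le2$. We obtain
$$\|\partial_\tau G^\tau\|\le2|A|(64\gamma)^K\le2|A|\,3^{-K}.$$
Integrating over $\tau$ and adding (13) proves (8), and hence the upper bound in (3). ∎

## E Proof of the Bag-Size-Free Bound (4)

Let $\mathbf p\equiv_s\mathbf p'$ with $s\ge2$. The two PMDs have the same mean, the same covariance $\Sigma$, and the same weights $w_{ab}=\sum_jp_{ja}p_{jb}$. Let $\varphi,\varphi'$ be their characteristic functions.

For $\theta\in(\mathbb R/2\pi\mathbb Z)^q$, let $d_{ab}$ be the circular distance between $\theta_a$ and $\theta_b$, and put $V=\sum_{a,b}w_{ab}d_{ab}^2$. The identity
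$$|\varphi(\theta)|^2=\prod_j\Big(1-\sum_{a,b}p_{ja}p_{jb}(1-\cos d_{ab})\Big),$$
together with its analogue for $\varphi'$, gives $|\varphi(\theta)|,|\varphi'(\theta)|\le e^{-V/10}$.

*Lifting the angles.* The points $\theta_a$ divide the circle into at most $q$ arcs, whose squared lengths sum to at least $4\pi^2/q$. Cut one arc, chosen with probability proportional to its squared length. Lift the angles accordingly to $h\in[0,4\pi]^q$, with all coordinates in an interval of length $2\pi$.

A shortest path from $\theta_a$ to $\theta_b$ is cut with probability at most $qd_{ab}^2/(4\pi^2)$. Hence $\mathbb E(h_a-h_b)^2\le(1+q)d_{ab}^2$, and some lift satisfies
$$h^\top\Sigma h=\tfrac12\sum_{a,b}w_{ab}(h_a-h_b)^2\le qV.\tag{15}$$

Under either law, $Y=h\cdot(z-\mathbb Ez)$ is a sum of independent centered variables bounded by $2\pi$. Thus $\mathbb Ee^{4|Y|}\le2e^{CqV}$. Its first $s$ moments agree under the two laws. Taylor's formula and $|Y|^s/s!\le4^{-s}e^{4|Y|}$ give
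$$|\varphi(\theta)-\varphi'(\theta)|\le\min\{4^{1-s}e^{CqV},\ 2e^{-V/10}\}\le4e^{-cs/q}.$$

*Passing to total variation.* We use the volume comparison of Diakonikolas et al. (2016). Taking a geometric mean of the last two bounds gives $|\varphi-\varphi'|\le3e^{-cs/(2q)}e^{-V/20}$. By (15) and $\|h\|_2^2\le16\pi^2q$,
$$e^{-V/20}\le C\sum_{h\equiv\theta\ (\mathrm{mod}\ 2\pi)}\exp\Big(-\frac{h^\top(\Sigma+I)h}{20q}\Big).$$
Fourier inversion therefore yields
$$\max_z|P_{\mathbf p}(z)-P_{\mathbf p'}(z)|\le e^{-cs/(2q)}(Cq)^{q/2}\det(\Sigma+I)^{-1/2}.$$

Let $\nu_i$ be the eigenvalues of $\Sigma$, and put $R=C\log(q/\varepsilon)$. Consider the box centered at the common mean, aligned with the eigenvectors, with half-widths $R\sqrt{\nu_i+1}$. By Bernstein's inequality, it has probability at least $1-\varepsilon/2$ under both laws. Comparing volumes with unit cubes shows that it contains at most $(2R+\sqrt q)^q\det(\Sigma+I)^{1/2}$ integer points. Consequently,
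$$\mathrm{TV}(P_{\mathbf p},P_{\mathbf p'})\le\varepsilon/2+e^{-cs/(2q)}(CqR)^q.$$
Since $q\log R\le q\log q+R$, this is at most $\varepsilon$ once $s\ge C(q\log(1/\varepsilon)+q^2\log q)$. This proves (4) and completes the proof of Theorem 3.2. ∎
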